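\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tpi}{\tilde\pi}

\title{Worst-state guarantees for entropy-regularized\\ inverse reinforcement learning without state coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reward recovered by entropy-regularized inverse reinforcement learning (IRL) is known to reproduce the expert's policy in every state, provided that the expert visits every state. We ask what this guarantee costs when there are too many states to visit, but the learner may choose where each demonstration starts. Let the reward be linear in $k$ bounded features, and let $\beta=1/(\tau(1-\gamma))$ for temperature $\tau$ and discount factor $\gamma$. For fixed $k$ and known dynamics, we prove that
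\[
\frac1{\eps^2}+\frac{\beta^{(k-1)/2}}{\eps}
\]
demonstrations are necessary and, up to logarithmic factors, sufficient to recover a reward whose optimal policy is within total variation $\eps$ of the expert's in all states. The upper bound holds for arbitrary stochastic dynamics and does not depend on the number of states or actions. It follows from a coreset theorem: agreement with any given policy can be certified everywhere by rollouts from about $\beta^{(k-1)/2}$ states. For $k\ge2$, no initial distribution fixed in advance attains the optimal rate.
\end{abstract}

\section{Introduction}
Inverse reinforcement learning (IRL) explains an expert's behavior in a Markov decision process (MDP) by a reward. One reason to prefer a reward to a table of actions is that a few reward parameters prescribe behavior in all states, including those that no demonstration has reached. With entropy regularization \cite{Ziebart}, each reward has a unique optimal policy, so we can ask whether this prescription is correct.

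Renard, Schlaginhaufen, Ni, and Kamgarpour \cite{Renard} measure correctness by the largest total variation distance, over all states, between the expert's policy and the optimal policy of the recovered reward. They show that this metric is stronger than feature matching, and they bound it in terms of the expert's suboptimality. Their bound on the squared distance is inversely proportional to the expert's smallest state occupancy $\vartheta^E$ \cite[Assumption 4.6 and Corollary 4.7]{Renard}. Since $\vartheta^E\le1/|\Scal|$, it deteriorates with the number of states even if the reward has only one parameter.

This raises a question. \emph{From how many states, and how often, must the expert be started to determine its policy in all states?} Some control over the start states is needed, because a parameter may affect only states that the expert would never reach. Even with such control, counting parameters does not give the answer. The log-odds of two actions are a difference of two convex functions of the reward, and they can vary sharply within a small region of parameters. Moreover, with stochastic dynamics, a decision can be reversed by a change at states that the demonstrations rarely visit.

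\subsection{Related work}
For linear rewards, the authors of \cite{Fast} prove $O(1/N)$ rates in the number $N$ of demonstrations for entropy-regularized IRL. Their guarantees concern the trajectory divergence, and the associated Hessian norm, under the distribution that generated the data. They do not control the policy at arbitrary states.

Asking the expert about chosen states goes back to \cite{Lopes}. The authors of \cite{Metelli,Lindner} give sample complexities for active IRL that grow with the number of states, and the authors of \cite{Villin} study active IRL for transfer across dynamics. Small sets of demonstrations or tests that characterize an optimal agent appear in machine teaching \cite{BrownNiekum} and value alignment verification \cite{Brown}. To our knowledge, no earlier work determines the number of demonstrations needed for the worst-state metric of \cite{Renard}.

In linear regression, the Kiefer--Wolfowitz theorem \cite{KW} gives a small design that controls the prediction error everywhere. It is used in reinforcement learning when value functions are linear in known features \cite{Lattimore}, which is not the case here. With one decision and two actions, our problem reduces to experimental design for logistic regression. The bounds of \cite{Jun,Mason} for that model include a warm-up cost that can be exponential in the parameter norm, which corresponds to our $\beta$. The exponent $(k-1)/2$ comes from the approximation of convex bodies \cite{Dudley}, and it appears in label-query lower bounds for classification with a margin \cite{Bressan}. Our lower bound adapts the spherical-cap construction from that setting. Our main task is to show that general MDPs are no harder.

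\subsection{Contributions}
We prove that every policy has a set of about $\beta^{(k-1)/2}$ start states on which agreement with a soft-optimal policy implies agreement everywhere (Theorem~\ref{thm:core}). For a suitable initial distribution, this removes the occupancy assumption from the policy guarantee of \cite{Renard} (Corollary~\ref{cor:gap}). We then give an algorithm that chooses its start states without knowing the expert and uses about $\eps^{-2}+\beta^{(k-1)/2}\eps^{-1}$ demonstrations (Theorem~\ref{thm:upper}). Finally, we prove a matching lower bound, and show that nonadaptive learners need at least of order $\beta^{(k-1)/2}\eps^{-2}$ demonstrations (Theorem~\ref{thm:lower}).

\section{Background}
\subsection{Notation}
The letters $c,C$ denote positive constants that depend only on the number $k$ of features and may change between occurrences. We write $x\wedge y=\min\{x,y\}$. For distributions $p,q$ on a countable set, let $\TV(p,q)=\frac12\|p-q\|_1$, and let
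\[
\Hel(p,q)=1-\sum_x\sqrt{p(x)q(x)}=\tfrac12\|\sqrt p-\sqrt q\|_2^2
\]
be the squared Hellinger distance. We use the standard inequalities
\begin{equation}\label{eq:std}
\Hel\le\TV\le\sqrt{2\Hel},\qquad 2\Hel\le\KL,\qquad \Hel(p,q)\le2\Hel(p,p')+2\Hel(p',q).
\end{equation}
We also use the following converse \cite[Lemma 5]{BM}: for $b\ge0$,
\begin{equation}\label{eq:bm}
p\le e^bq\quad\Longrightarrow\quad \KL(p\|q)\le2(2+b)\Hel(p,q).
\end{equation}

\subsection{Markov decision processes}
We consider finite state and action spaces $\Scal$ and $\Acal$, a transition kernel $P$, a discount factor $\gamma\in(0,1)$, and a temperature $\tau>0$. The rewards are
\[
r_w=r_0+\langle w,\phi\rangle,\qquad w\in W:=\{w\in\R^k:\|w\|_1\le1\},
\]
where $\|\phi(s,a)\|_\infty\le1$ and $r_0$ is an arbitrary known base reward. The class of \cite{Renard} has $r_0=0$. Throughout, $\beta:=1/(\tau(1-\gamma))\ge1$. If $\beta<1$, our upper bounds hold with $1$ in its place.

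Policies are stationary and Markov. A \emph{rollout} of $\pi$ from $s$ is a trajectory $(s_0=s,a_0,\dots,s_H,a_H)$ with an independent geometric horizon, $\Pr(H\ge h)=\gamma^h$. We denote its law by $\Pp_s^\pi$ and its expectation by $\E_s^\pi$. The regularized value functions are
\[
V_w^\pi(s)=\E_s^\pi\sum_{h=0}^H\bigl(r_w(s_h,a_h)-\tau\log\pi(a_h|s_h)\bigr),\qquad Q_w^\pi=r_w+\gamma PV_w^\pi.
\]
Their maxima $V_w^*,Q_w^*$ over $\pi$ are attained by the soft-optimal policy $\pi_w(a|s)=\exp((Q_w^*(s,a)-V_w^*(s))/\tau)$. By the soft suboptimality lemma \cite[Lemma 26]{Mei} and the chain rule,
\begin{equation}\label{eq:D}
D_s(\pi,w):=\frac{V_w^*(s)-V_w^\pi(s)}\tau
=\E_s^\pi\sum_{h=0}^H\KL\bigl(\pi(\cdot|s_h)\|\pi_w(\cdot|s_h)\bigr)
=\KL(\Pp_s^\pi\|\Pp_s^{\pi_w}).
\end{equation}
The functions $V_w^\pi/\tau$ and $Q_w^\pi/\tau$ are affine in $w$ and $\beta$-Lipschitz for the $1$-norm. Their maxima are therefore $\beta$-Lipschitz, and $D_s(\pi,\cdot)$ is $2\beta$-Lipschitz. In particular, for $w,u\in W$,
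\begin{equation}\label{eq:lip}
\max\Bigl\{D_s(\pi_w,u),\ \Bigl|\log\frac{\pi_w(a|s)}{\pi_u(a|s)}\Bigr|\Bigr\}\le2\beta\|w-u\|_1\le4\beta.
\end{equation}
We compare policies at one state, along rollouts, and in the worst state by
\begin{gather*}
\delta_s(\pi,\pi')=\Hel(\pi(\cdot|s),\pi'(\cdot|s)),\qquad
\Delta_s(\pi,\pi')=\Hel(\Pp_s^\pi,\Pp_s^{\pi'}),\\
d(\pi,\pi')=\max_s\TV(\pi(\cdot|s),\pi'(\cdot|s)).
\end{gather*}
Data processing gives $\delta_s\le\Delta_s$.

\subsection{Problem statement}
The learner knows the MDP and the reward class, but not the expert policy $\pi^E$. In each of $N$ rounds, it chooses a state and receives a \emph{demonstration}, which is a fresh rollout of $\pi^E$ from that state. Given $\eps\in(0,1]$, it must return $\hat w\in W$ with $d(\pi^E,\pi_{\hat w})\le\eps$. We seek the smallest $N$ that suffices for all MDPs, and we abbreviate
\[
\Phi:=\frac1{\eps^2}+\frac{\beta^{(k-1)/2}}\eps,\qquad L:=\log\frac{4\beta}\eps.
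\]

\section{Proposed algorithm}
The algorithm keeps a distribution over rewards, summarizes it by one policy, and requests a demonstration that tests this policy. Testing a majority hypothesis is an idea from exact learning \cite{Hegedus}. Combining such tests with online estimation follows \cite{Foster}.

\paragraph{Policy update} Given a finitely supported distribution $\mu$ on $W$, we define its \emph{median policy} state by state. At $s$, it is the center of a smallest closed ball, in the metric $\sqrt{\Hel}$ on action distributions, that contains $\pi_w(\cdot|s)$ with $\mu$-probability at least $2/3$. The median policy need not be optimal for any reward in the class.

\paragraph{Reward update} After each demonstration, we multiply the weight of each reward by the square root of its likelihood. This is a tempered posterior \cite{Zhang}.

\subsection{Sampling scheme}
To test a policy $\pi$, we use a max-min design in the manner of Chernoff \cite{Chernoff}:
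\begin{equation}\label{eq:design}
\rho(\pi,\eps)\in\arg\max_{\rho}\ \inf_{w\in W:\ d(\pi,\pi_w)>\eps}\ \E_{s\sim\rho}\Delta_s(\pi,\pi_w).
\end{equation}
Here $\rho$ ranges over distributions on $\Scal$, and an empty infimum is $+\infty$. The objective is upper semicontinuous, so the maximum exists.

\subsection{Algorithm summary}
Algorithm~\ref{alg} combines these steps on a finite net of rewards. We use that, for $\alpha\le1$, the set $W$ has an $\alpha$-net in the $1$-norm with at most $(3/\alpha)^k$ points.

\begin{algorithm}[h]
\caption{IRL with chosen start states}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} accuracy $\eps$ and number of demonstrations $N$.
\State Let $\mu^1$ be uniform on a $1/(\beta N)$-net $W_0\subset W$ with $|W_0|\le(3\beta N)^k$.
\For{$n=1,\dots,N$}
\State Let $\pi^n$ be the median policy of $\mu^n$, and let $\rho^n=\rho(\pi^n,\eps/2)$.
\State Draw $s^n\sim\rho^n$ and obtain a demonstration $\xi^n=(s_h,a_h)_{h=0}^H$ from $s^n$.
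\State Set $\mu^{n+1}(w)\propto\mu^n(w)\prod_{h=0}^H\pi_w(a_h|s_h)^{1/2}$.
\EndFor
\State \textbf{Output:} $\hat w\in\arg\min_{w\in W}d(\pi^I,\pi_w)$, with $I$ uniform on $\{1,\dots,N\}$.
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}
In Section~\ref{sec:core}, we bound the value of the design problem \eqref{eq:design}. In Section~\ref{sec:upper}, we deduce the sample complexity of Algorithm~\ref{alg}, and in Section~\ref{sec:lower}, we show that it is optimal up to logarithms.

\subsection{A coreset of start states}\label{sec:core}
The following theorem makes no assumption on the policy $\pi$. This matters because we will apply it to median policies.

\begin{theorem}\label{thm:core}
For every policy $\pi$ and $\eps\in(0,1]$, there are sets $\Scal_1,\Scal_2\subset\Scal$ with
\[
|\Scal_1|\le CL^2,\qquad|\Scal_2|\le CL^2\beta^{(k-1)/2},
\]
such that $d(\pi,\pi_w)\le\eps$ for every $w\in W$ that satisfies
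\[
\Delta_s(\pi,\pi_w)\le c\eps^2/L\ \text{ for all }s\in\Scal_1,\qquad
\Delta_s(\pi,\pi_w)\le c\eps\ \text{ for all }s\in\Scal_2.
\]
Consequently, some distribution $\rho$ on at most $CL^2\beta^{(k-1)/2}$ states satisfies, for all $w\in W$,
\begin{equation}\label{eq:value}
d(\pi,\pi_w)>\eps\quad\Longrightarrow\quad\E_{s\sim\rho}\Delta_s(\pi,\pi_w)\ge\frac c{L^3\Phi}.
\end{equation}
\end{theorem}

Thus a few states must be tested to precision about $\eps^2$, and the others only to precision $\eps$. This is the origin of the two terms in $\Phi$.

The key ingredient is that a single start state always exposes a sizeable fraction of any set of wrong rewards. This is a splitting property in the spirit of \cite{Dasgupta}. To state it, set
\begin{equation}\label{eq:par}
\begin{gathered}
\kappa=k+2,\qquad x_0=\frac\eps{3\kappa},\qquad J=3+\Bigl\lceil\log_2\frac{4\beta}{x_0}\Bigr\rceil,\qquad\theta=\frac1{2\kappa^2J},\\
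\eta_0=\frac{\eps^2}{4000\kappa^2},\qquad\eta_1=\frac{\theta\eta_0}{5000},\qquad\eta_2=\frac\eps{8000\kappa^2},\qquad m=C_k(384\beta)^{(k-1)/2},
\end{gathered}
\end{equation}
where $C_k\ge1$ is the constant of Lemma~\ref{lem:cover}.

\begin{lemma}[Splitting]\label{lem:split}
Let $\pi$ be a policy, and let $\mu$ be uniform on a nonempty finite set $F\subset W$ with $d(\pi,\pi_w)>\eps$ for all $w\in F$. Then some state $s$ satisfies at least one of
\[
\text{(1)}\ \ \mu\{w:\Delta_s(\pi,\pi_w)>\eta_1\}>\theta/2,\qquad
\text{(2)}\ \ \mu\{w:\Delta_s(\pi,\pi_w)>\eta_2\}>\theta/m.
\]
\end{lemma}

The proof is in Appendix~\ref{app:main}. It uses that $D_s(\pi,w)$ is convex in $w$, although the divergence at a single state need not be. The difficulty is that $D_s$ can be large because of rare events, which demonstrations do not reveal. We handle rare actions by discarding those on which the rewards in $F$ disagree. We handle rare states by considering only start states where $D_s$ is comparable to its maximum over $s$.

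\begin{proof}[Proof of Theorem~\ref{thm:core}]
Use the parameters \eqref{eq:par} with $\eps/2$ in place of $\eps$. Let $W_1\subset W$ be an $\eta_1/(4\beta)$-net with $\log|W_1|\le CL$. By \eqref{eq:std}, \eqref{eq:D}, and \eqref{eq:lip}, every $w\in W$ has a net point $w'$ with
\begin{equation}\label{eq:net}
\max_s\Delta_s(\pi_w,\pi_{w'})\le\eta_1/4,\qquad d(\pi_w,\pi_{w'})\le\eps/2.
\end{equation}
Start with $F=\{w'\in W_1:d(\pi,\pi_{w'})>\eps/2\}$. While $F$ is nonempty, apply Lemma~\ref{lem:split}. If alternative $(i)$ holds at $s$, add $s$ to $\Scal_i$ and delete from $F$ all $w'$ with $\Delta_s(\pi,\pi_{w'})>\eta_i$. Each step deletes a fraction at least $\theta/2$ or $\theta/m$, respectively. Hence
\[
|\Scal_1|\le1+\frac2\theta\log|W_1|\le CL^2,\qquad
|\Scal_2|\le1+\frac m\theta\log|W_1|\le CL^2\beta^{(k-1)/2}.
\]
If $d(\pi,\pi_w)>\eps$, then $w'$ was initially in $F$ and was deleted by some $s\in\Scal_i$. By \eqref{eq:std} and \eqref{eq:net},
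\[
\Delta_s(\pi,\pi_w)>\eta_i/2-\eta_1/4\ge\eta_i/4.
\]
Since $\eta_1\ge c\eps^2/L$ and $\eta_2\ge c\eps$, the first claim follows.

For \eqref{eq:value}, put weight $L/\eps^2$ on each state of $\Scal_1$, add weight $1/\eps$ to each state of $\Scal_2$, and normalize. The total weight is at most $CL^3\Phi$, and each $w$ with $d(\pi,\pi_w)>\eps$ has a weighted sum of distances $\Delta_s$ of at least $c$. If both sets are empty, there is no such $w$, and any point mass will do.
\end{proof}

Theorem~\ref{thm:core} also converts the objective of \cite{Renard}, the suboptimality of the expert, into a worst-state guarantee.

\begin{corollary}\label{cor:gap}
For every expert policy $\pi^E$ and $\eps\in(0,1]$, there is an initial distribution $\nu_0$ on at most $CL^2\beta^{(k-1)/2}$ states such that, for all $w\in W$,
\[
\E_{s\sim\nu_0}\bigl[V_w^*(s)-V_w^{\pi^E}(s)\bigr]\le\frac{c\tau}{L^3\Phi}\quad\Longrightarrow\quad d(\pi^E,\pi_w)\le\eps.
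\]
\end{corollary}
\begin{proof}
Take $\nu_0=\rho$ from \eqref{eq:value} with $\pi=\pi^E$, and use $D_s(\pi^E,w)\ge2\Delta_s(\pi^E,\pi_w)$.
\end{proof}

\subsection{Policy convergence}\label{sec:upper}
The distribution in Corollary~\ref{cor:gap} depends on the expert. Algorithm~\ref{alg} needs no such knowledge. Its analysis uses only the following assumption.

\begin{assumption}\label{asm}
There is $w^E\in W$ with $\pi^E=\pi_{w^E}$.
\end{assumption}

We do not require $w^E$ to be identifiable.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{asm}, Algorithm~\ref{alg} with $N=\lceil CL^4\Phi\rceil$ returns $\hat w$ such that $d(\pi^E,\pi_{\hat w})\le\eps$ with probability at least $9/10$.
\end{theorem}

Besides Theorem~\ref{thm:core}, the proof needs that the median policies predict the demonstrations well. We prove this in Appendix~\ref{app:main}.

\begin{lemma}[Prediction error]\label{lem:pred}
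Under Assumption~\ref{asm},
\[
\E\sum_{n=1}^N\E_{s\sim\rho^n}\Delta_s(\pi^n,\pi^E)\le1824\bigl(k\log(3\beta N)+1\bigr).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $d(\pi^n,\pi^E)>\eps/2$, then \eqref{eq:design} and \eqref{eq:value}, applied with $w=w^E$, give $\E_{s\sim\rho^n}\Delta_s(\pi^n,\pi^E)\ge c/(L^3\Phi)$. By Lemma~\ref{lem:pred},
\[
\Pr\bigl(d(\pi^I,\pi^E)>\eps/2\bigr)\le\frac{CL^3\Phi\log(3\beta N)}N.
\]
Since $\log\Phi\le CL$, this is at most $1/10$ when $N$ is a sufficiently large multiple of $L^4\Phi$. On the complementary event, the choice of $\hat w$ gives $d(\pi^I,\pi_{\hat w})\le d(\pi^I,\pi^E)\le\eps/2$. The triangle inequality completes the proof.
\end{proof}

To reach failure probability $\zeta$, we run the algorithm $O(\log(1/\zeta))$ times with accuracy $\eps/3$. We then return an output whose policy is within $2\eps/3$ of those of more than half of the runs.

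\subsection{Lower bounds}\label{sec:lower}
We call a learner \emph{successful} on an MDP if, for every $w^E\in W$, it returns a policy $\hat\pi$ with $d(\pi_{w^E},\hat\pi)\le\eps$ with probability at least $2/3$. It is \emph{nonadaptive} if it chooses all start states before seeing any demonstration, for instance by drawing them from a fixed initial distribution.

\begin{theorem}\label{thm:lower}
Fix $k\ge1$, $\eps\in(0,1/16]$, and any $\gamma,\tau$ with $\beta\ge1$.

1) There is an MDP on which every successful learner needs $N\ge c\Phi$.

2) There is an MDP on which every successful nonadaptive learner needs $N\ge c\beta^{(k-1)/2}/\eps^2$.

\noindent The MDPs can be chosen either with two actions and $\|r_0\|_\infty\le1$, or with $r_0=0$ and more actions.
\end{theorem}

\begin{proof}
Take Euclidean unit vectors $v_1,\dots,v_M\in\R^k$ and $b\in[0,\beta]$ with $e^b$ an integer. The MDP has decision states $y_1,\dots,y_M$ and absorbing states $z_0,\dots,z_M$. At $y_j$, action $1$ leads to $z_j$ and action $0$ leads to $z_0$. At $(y_j,1)$ and for all actions at $z_j$, $j\ge1$, we set $\phi=v_j$ and $r_0=-b/\beta$. Both vanish elsewhere. With $\sigma(x)=1/(1+e^{-x})$,
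\begin{equation}\label{eq:logit}
\pi_w(1|y_j)=\sigma(\beta\langle w,v_j\rangle-b).
\end{equation}
Alternatively, we set $r_0=0$ and use $e^b$ copies of action $0$, which gives \eqref{eq:logit} again. All policies $\pi_w$ are uniform at absorbing states and among these copies. A demonstration therefore reveals at most one bit, with law \eqref{eq:logit}, and we count its other randomness as part of the learner's.

We use two elementary facts. First, the KL divergence between Bernoulli laws with means $\sigma(x)$ and $\sigma(x')$ is at most $\frac12(x-x')^2\max\sigma'$, where the maximum is over the segment between $x$ and $x'$. Second, suppose $d(\pi_w,\pi_{w'})>2\eps$. A successful learner distinguishes $w$ from $w'$, so its transcripts under the two have total variation at least $1/3$. By Pinsker's inequality, their KL divergence is at least $2/9$.

\emph{The term $\eps^{-2}$.} Take $M=1$, $v_1=e_1$, and $b=0$, and compare $w=0$ with $w'=16\eps e_1/\beta$. The policies differ by at least $16\eps\sigma'(1)>2\eps$, and each demonstration contributes KL divergence at most $32\eps^2$. Hence $N\ge1/(144\eps^2)$. This proves both claims when $k=1$ or when $\beta$ is bounded in terms of $k$.

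From now on, let $k\ge2$ and let $\beta$ be large in terms of $k$. Set $R=\beta/\sqrt k$ and $b=\log\lceil e^{R/2}\rceil$. Let the $v_j$ form a maximal $R^{-1/2}$-separated subset of the unit sphere. Volume comparison gives $M\ge c\beta^{(k-1)/2}$ and, for every $j$,
\begin{equation}\label{eq:pack}
\sum_ie^{-R\|v_i-v_j\|_2^2/8}\le\sum_{n\ge0}(2n+3)^ke^{-n^2/8}\le C.
\end{equation}

\emph{The term $\beta^{(k-1)/2}/\eps$.} We may assume $\eps\ge\beta^{-(k-1)/2}$, since otherwise the first term dominates. Define $t$ by $\sigma(Rt-b)=4\eps$. For large $\beta$, we have $t\in[1/4,1]$, so $w_i:=tv_i/\sqrt k\in W$. Moreover,
\[
\pi_{w_i}(1|y_i)=4\eps,\qquad\pi_{w_i}(1|y_j)\le8\eps e^{-R\|v_i-v_j\|_2^2/8},\qquad\pi_0(1|y_j)\le e^{-R/2}\le\eps.
\]
Thus no output is correct for both $0$ and $w_i$. Couple the learner with the run in which every revealed bit is $0$. Under $w^E=0$, the runs differ with probability at most $Ne^{-R/2}$. Under $w^E=w_i$ with $i$ uniform, they differ with probability at most $CN\eps/M$, by \eqref{eq:pack}. If $N\le c\beta^{(k-1)/2}/\eps\le\beta^{k-1}$ with $c$ small, both probabilities are at most $1/10$. The output of the all-zero run is then correct for $0$, and also correct for the random $w_i$, each with probability at least $2/3-1/10>1/2$. These events are disjoint, a contradiction. This proves 1).

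\emph{Nonadaptive learners.} Let $w_i=bv_i/\beta$ and $w_i'=(b+16\eps)v_i/\beta$. Both lie in $W$, and their policies differ by more than $2\eps$ at $y_i$. At $y_j$, the log-odds under $w_i$ equal $-b\|v_i-v_j\|_2^2/2$, and those under $w_i'$ differ by at most $16\eps\le1$. Since $\sigma'(x)\le e^x$, a demonstration from $y_j$ contributes KL divergence at most $128\eps^2e^{1-R\|v_i-v_j\|_2^2/4}$. The law of the start states does not depend on $i$. By \eqref{eq:pack}, the total divergence is therefore at most $CN\eps^2/M$ for some $i$. It must be at least $2/9$, which proves 2).
\end{proof}

\section{Discussion and conclusion}
For a fixed number of features, we determined up to logarithms how many demonstrations from chosen states are needed to recover a soft-optimal expert in every state. The hard instances involve a single decision. Stochastic dynamics and long sequences of decisions thus cost at most logarithmic factors beyond their effect on $\beta$. Regularization is essential: for $k\ge2$, the lower bound diverges as $\tau\to0$, so no bound independent of the number of states survives the limit.

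Several limitations remain. We assume known dynamics and count only demonstrations, each of which contains $1/(1-\gamma)$ actions on average. We have not optimized the dependence on $k$, and Algorithm~\ref{alg} is not computationally efficient for large $k$. Finally, our lower bound uses either a base reward or exponentially many actions. If we require both $r_0=0$ and two actions, one feature can be spent on the base reward. For $k\ge2$, the optimal exponent of $\beta$ in that subclass then lies between $(k-2)/2$ and $(k-1)/2$, and we leave its value open.

\appendix
\section{Proof of main lemmas}\label{app:main}
For a trajectory and two policies, we write $\Sigma(\pi,\pi'):=\sum_{h=0}^H\delta_{s_h}(\pi,\pi')$. The proofs rely on Lemmas~\ref{lem:chain}--\ref{lem:cover}, which are proved independently in Appendix~\ref{app:support}.

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Suppose that both alternatives fail at every state. We will find $w\in F$ with $d(\pi,\pi_w)\le\eps$, a contradiction. Let $F_s=\{w\in F:\Delta_s(\pi,\pi_w)\le\eta_1\}$, so that $\mu(F_s)\ge1-\theta/2$ for all $s$.

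\medskip\noindent\emph{Step 1: Discarding disputed actions.}
Call a pair $(s,a)$ \emph{retained} if
\[
\mu\{w:\pi(a|s)/4\le\pi_w(a|s)\le4\pi(a|s)\}\ge1-\theta,
\]
and \emph{discarded} otherwise. Since $\pi_w>0$, retained pairs have $\pi(a|s)>0$. Let $t(s)$ be the probability under $\pi(\cdot|s)$ of the discarded actions.

Fix a start state $s$ and draw $w\sim\mu(\cdot|F_s)$. For each discarded pair $(s',a)$, with probability at least $\theta/2$,
\[
\pi(a|s')\le4\Bigl(\sqrt{\pi_w(a|s')}-\sqrt{\pi(a|s')}\Bigr)^2.
\]
The right-hand sides sum over $a$ to at most $8\delta_{s'}(\pi,\pi_w)$. Hence Lemma~\ref{lem:quant} gives, for every fixed trajectory,
\begin{equation}\label{eq:trim}
1\wedge\sum_{h=0}^Ht(s_h)\le\frac{16}\theta\,\E_{w\sim\mu(\cdot|F_s)}\bigl[1\wedge\Sigma(\pi,\pi_w)\bigr].
\end{equation}
For the trajectory that visits only $s$, this yields $t(s)\le16\eta_1/\theta\le\eta_0<1/2$. We can thus define $\tpi(\cdot|s)$ as $\pi(\cdot|s)$ conditioned on the retained actions. Then $d(\pi,\tpi)\le\eta_0$ and $\delta_s(\pi,\tpi)\le t(s)$. Taking $\E_s^\pi$ in \eqref{eq:trim} and using both inequalities of Lemma~\ref{lem:chain}, we get
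\[
\Delta_s(\pi,\tpi)\le19\cdot\frac{16}\theta\cdot8\eta_1\le0.49\,\eta_0.
\]
By \eqref{eq:std}, it follows that
\begin{equation}\label{eq:transfer}
\Delta_s(\tpi,\pi_w)\le2\Delta_s(\pi,\pi_w)+\eta_0\ \text{ for }w\in F,\qquad
\Delta_s(\tpi,\pi_w)\le\eta_0\ \text{ for }w\in F_s.
\end{equation}
For a retained pair, set $Y_w(s,a)=\log(\pi_w(a|s)/\tpi(a|s))$. Since $\pi\le\tpi\le2\pi$ on such pairs,
\begin{equation}\label{eq:typical}
\mu\{w:|Y_w(s,a)|>3\}\le\theta.
\end{equation}

\medskip\noindent\emph{Step 2: Comparing suboptimality with Hellinger distance.}
Let $G(w)=\max_sD_s(\tpi,w)$. Partition $F$ into the bottom level $\{G\le x_0\}$ and the levels $\{2^{j-1}x_0<G\le2^jx_0\}$, $j\ge1$. The function $G$ varies by at most $4\beta$ on $W$, so at most two levels of width at least $4\beta$ are nonempty. In total, at most $J$ levels are nonempty. Choose a level of mass at least $1/J$, let $\mu'$ be $\mu$ conditioned on it, and let $x$ be its upper endpoint. Any set of $\mu$-mass at most $\theta$ has $\mu'$-mass at most $1/(2\kappa^2)$. Let $U$ be the set that Lemma~\ref{lem:span} provides for $\mu'$, so $\mu'(U)\ge1/(2\kappa)$.

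For a retained pair, the advantage
\[
A_w(s,a)=\frac{Q_w^{\tpi}(s,a)-V_w^{\tpi}(s)}\tau-\log\tpi(a|s)
\]
is affine in $w$. The formula for $\pi_w$ gives
\[
Y_w(s,a)-A_w(s,a)=\gamma\sum_{s'}P(s'|s,a)D_{s'}(\tpi,w)-D_s(\tpi,w).
\]
This is a difference of two numbers in $[0,G(w)]$. Therefore,
\begin{equation}\label{eq:affine}
|Y_w(s,a)-A_w(s,a)|\le x\qquad\text{for }w\in\operatorname{supp}\mu'.
\end{equation}
Fix $w\in U$ and a retained pair $(s,a)$. By \eqref{eq:typical} and Lemma~\ref{lem:span}, $w$ is an affine combination, with coefficients in $[-1,1]$, of $k+1$ points $w_i\in\operatorname{supp}\mu'$ with $|Y_{w_i}(s,a)|\le3$. Applying \eqref{eq:affine} to the $w_i$ and then to $w$ gives $|Y_w(s,a)|\le\kappa(3+x)$. As this holds for every retained pair, \eqref{eq:bm} implies
\[
\KL(\tpi(\cdot|s)\|\pi_w(\cdot|s))\le8\kappa(1+x)\,\delta_s(\tpi,\pi_w)\qquad\text{for all }s.
\]
Now split the sum in \eqref{eq:D} at the first time $T\le H$ with $\sum_{h\le T}\delta_{s_h}(\tpi,\pi_w)>1$, and set $T=\infty$ if there is none. The terms before $T$ total at most $8\kappa(1+x)(1\wedge\Sigma(\tpi,\pi_w))$. If $T$ is finite, the rest of the trajectory is a fresh rollout from $s_T$, so the remaining terms have conditional expectation at most $G(w)\le x$. Moreover, $\Pp_s^{\tpi}(T<\infty)\le\E_s^{\tpi}[1\wedge\Sigma(\tpi,\pi_w)]$. With Lemma~\ref{lem:chain}, we obtain, for all $w\in U$ and all $s$,
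\begin{equation}\label{eq:DH}
D_s(\tpi,w)\le9\kappa(1+x)\,\E_s^{\tpi}\bigl[1\wedge\Sigma(\tpi,\pi_w)\bigr]\le72\kappa(1+x)\,\Delta_s(\tpi,\pi_w).
\end{equation}

\medskip\noindent\emph{Step 3: The chosen level is the bottom level.}
Suppose not, so that $x/2<G\le x$ on $U$. We first show that
\begin{equation}\label{eq:slope}
D_s(\pi_w,u)\le96\beta x\qquad\text{for all }w,u\in U\text{ and all }s.
\end{equation}
If $x\ge1/8$, this follows from \eqref{eq:lip}. Otherwise, let $f(s)=\KL(\pi_w(\cdot|s)\|\pi_u(\cdot|s))$. Then
\[
f(s)\stackrel{(i)}\le12\beta\,\delta_s(\pi_w,\pi_u)\stackrel{(ii)}\le12\beta\Bigl(\KL(\tpi(\cdot|s)\|\pi_w(\cdot|s))+\KL(\tpi(\cdot|s)\|\pi_u(\cdot|s))\Bigr),
\]
where $(i)$ uses \eqref{eq:bm} and \eqref{eq:lip}, and $(ii)$ uses \eqref{eq:std}. Hence $\E_s^{\tpi}\sum_hf(s_h)\le24\beta x$ for all $s$. Since $G(w)\le1/8$, Lemma~\ref{lem:change} bounds the same expectation under $\pi_w$ by $96\beta x$. This is \eqref{eq:slope}.

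For $w\in U$, let $s_w$ attain the maximum in $G(w)$, and define
\[
\ell_w(u)=\frac4x\cdot\frac{V_u^{\pi_w}(s_w)-V_u^{\tpi}(s_w)}\tau=\frac4x\Bigl(D_{s_w}(\tpi,u)-D_{s_w}(\pi_w,u)\Bigr).
\]
The first expression shows that $\ell_w$ is affine. The second, with \eqref{eq:slope}, shows that $\ell_w(w)>2$ and $|\ell_w|\le384\beta$ on $U$. By Lemma~\ref{lem:cover}, at most $m$ of the sets $\{u\in U:\ell_w(u)>1\}$ cover $U$. One of them has $\mu$-mass at least $1/(2\kappa mJ)>\theta/m$. For the corresponding state $s=s_w$, every $u$ in this set has $D_s(\tpi,u)>x/4$. By \eqref{eq:DH},
\[
\Delta_s(\tpi,\pi_u)>\frac x{288\kappa(1+x)}\ge\frac{x_0}{576\kappa}=\frac\eps{1728\kappa^2}>2\eta_2+\eta_0.
\]
Then \eqref{eq:transfer} gives $\Delta_s(\pi,\pi_u)>\eta_2$. So alternative (2) holds at $s$, contrary to our supposition. Hence $x=x_0$.

\medskip\noindent\emph{Step 4: Rewards in $U$ are accurate in every state.}
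Fix a state $s$. With sums over the retained actions, define
\[
B_s(w)=\sum_a\tpi(a|s)\bigl(1\wedge|A_w(s,a)|\bigr),\qquad
e_s(w)=\sum_a\tpi(a|s)\bigl(1-e^{Y_w(s,a)}\bigr)_+.
\]
Note that $e_s(w)=\TV(\tpi(\cdot|s),\pi_w(\cdot|s))$. From $(1-e^y)_+\le1\wedge|y|\le2|1-e^y|$ and \eqref{eq:affine}, we have on $\operatorname{supp}\mu'$
\[
e_s(w)\le B_s(w)+x_0,\qquad B_s(w)\le4e_s(w)+x_0.
\]
Let $w\in U$. Since $\mu(F\setminus F_s)\le\theta$, Lemma~\ref{lem:span} writes $w$ as an affine combination, with coefficients in $[-1,1]$, of $k+1$ points $w_i\in F_s\cap\operatorname{supp}\mu'$. By \eqref{eq:transfer}, $e_s(w_i)\le\sqrt{2\eta_0}$. Since $A_w$ is affine in $w$, we have $B_s(w)\le\sum_iB_s(w_i)$. Therefore,
\[
e_s(w)\le\kappa x_0+4\kappa\sqrt{2\eta_0}\le\eps/3+\eps/10.
\]
The nonempty set $U$ does not depend on $s$. Thus any $w\in U$ satisfies $d(\pi,\pi_w)\le\eps/3+\eps/10+\eta_0<\eps$, which is the required contradiction.
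\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pred}]
We first bound the error of the tempered posterior. Let
\[
Z_n=\frac1{|W_0|}\sum_{w\in W_0}\prod_{i<n}\left(\frac{\Pp_{s^i}^{\pi_w}(\xi^i)}{\Pp_{s^i}^{\pi^E}(\xi^i)}\right)^{1/2}.
\]
The transition probabilities cancel in these ratios. Given the previous rounds, $Z_{n+1}/Z_n$ therefore has mean $1-\E_{s\sim\rho^n}\E_{w\sim\mu^n}\Delta_s(\pi^E,\pi_w)$. Let $w'$ be the net point nearest to $w^E$. Then
\begin{align}
\E\sum_{n=1}^N\E_{s\sim\rho^n}\E_{w\sim\mu^n}\Delta_s(\pi^E,\pi_w)
&\stackrel{(i)}\le-\E\log Z_{N+1}\notag\\
&\stackrel{(ii)}\le\log|W_0|+\frac12\sum_{n=1}^N\E D_{s^n}(\pi^E,w')
\stackrel{(iii)}\le k\log(3\beta N)+1.\label{eq:post}
\end{align}
Here, $(i)$ uses $\log y\le y-1$ and $Z_1=1$, $(ii)$ keeps only the term $w'$ in $Z_{N+1}$, and $(iii)$ uses \eqref{eq:lip}.

We now pass to the median policy. Fix $n$ and a state $s'$. Let $r$ be the smallest radius such that $\mu^n\{w:\delta_{s'}(\pi^E,\pi_w)\le r^2\}\ge2/3$. The ball that defines $\pi^n(\cdot|s')$ has radius at most $r$, and it intersects the ball of radius $r$ around $\pi^E(\cdot|s')$. Hence $\delta_{s'}(\pi^E,\pi^n)\le4r^2$. By minimality of $r$,
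\[
\mu^n\{w:\delta_{s'}(\pi^E,\pi^n)\le4\delta_{s'}(\pi^E,\pi_w)\}\ge1/3.
\]
Lemma~\ref{lem:quant} then gives $1\wedge\Sigma(\pi^E,\pi^n)\le12\,\E_{w\sim\mu^n}[1\wedge\Sigma(\pi^E,\pi_w)]$ on every trajectory. Taking $\E_s^{\pi^E}$ and applying Lemma~\ref{lem:chain} on both sides, we obtain
\[
\Delta_s(\pi^E,\pi^n)\le19\cdot12\cdot8\;\E_{w\sim\mu^n}\Delta_s(\pi^E,\pi_w).
\]
Together with \eqref{eq:post}, this proves the lemma.
\end{proof}

\section{Supporting lemmas}\label{app:support}
Comparisons like the first lemma are classical in the theory of Hellinger processes \cite[Chapter V]{JS}. We include a proof with explicit constants.

\begin{lemma}[Hellinger distance of rollouts]\label{lem:chain}
For any policies $\pi,\pi'$ and state $s$,
\[
\tfrac18\,\E_s^\pi[1\wedge\Sigma(\pi,\pi')]\le\Delta_s(\pi,\pi')\le19\,\E_s^\pi[1\wedge\Sigma(\pi,\pi')].
\]
\end{lemma}
\begin{proof}
Write $p=\Pp_s^\pi$, $p'=\Pp_s^{\pi'}$, and $\delta_h=\delta_{s_h}(\pi,\pi')$, and drop the arguments of $\Sigma$ and $\Delta_s$.

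For the first inequality, let $q$ be the rollout law of the policy proportional to $\sqrt{\pi\pi'}$, chosen arbitrarily at states where this product vanishes for all actions. With $X=\prod_h(1-\delta_h)$, we have $\sqrt{pp'}=Xq$ and hence $\Delta=\E_q[1-X]$. Since $p\le2\sqrt{pp'}+(\sqrt p-\sqrt{p'})^2$,
\[
\E_p[1-X]\le2\E_q[X(1-X)]+2\Delta\le4\Delta.
\]
It remains to note that $1-X\ge1-e^{-\Sigma}\ge(1\wedge\Sigma)/2$.

For the second inequality, let $g(y)=y$ on $[0,1]$ and $g(y)=2-1/y$ for $y\ge1$. This function is continuously differentiable, with $0\le g(y)\le y\wedge2$ and $0\le yg'(y)\le1$. For $y\ge0$ and $z\ge-1$,
\begin{equation}\label{eq:taylor}
g(y(1+z))\ge g(y)+yg'(y)z-8z^2.
\end{equation}
Indeed, for $z\ge-1/2$, the second derivative of the left side in $z$ is at least $-2/(1+z)^2\ge-8$ wherever it exists. For $z<-1/2$, the right side is negative.

Let $z_h=\sqrt{\pi'(a_h|s_h)/\pi(a_h|s_h)}-1$. Under $p$, given $H\ge h$ and the history up to $s_h$, it has mean $-\delta_h$ and second moment at most $2\delta_h$. Let $\Lambda=\prod_{h\le H}(1+z_h)$, and let $\Lambda'$ be the product over those $h\le H$ with $\sum_{i\le h}\delta_i\le1$. Conditioning on $H$ and applying \eqref{eq:taylor} to each factor gives $\E_pg(\Lambda')\ge1-17\E_p[1\wedge\Sigma]$. Since $\Lambda=\Lambda'$ unless $\Sigma>1$,
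\[
1-\Delta=\E_p\Lambda\ge\E_pg(\Lambda')-2p(\Sigma>1)\ge1-19\E_p[1\wedge\Sigma].\qedhere
\]
\end{proof}

\begin{lemma}[Change of policy]\label{lem:change}
Suppose that $\KL(\Pp_s^\pi\|\Pp_s^{\pi'})\le1/8$ for all $s$. For $f:\Scal\to[0,\infty)$ and $Z=\sum_{h=0}^Hf(s_h)$, we have $\max_s\E_s^{\pi'}Z\le4\max_s\E_s^\pi Z$.
\end{lemma}
\begin{proof}
Let $s$ attain $M=\max_s\E_s^{\pi'}Z$, and assume $M>0$. From $Z^2\le2\sum_hf(s_h)\sum_{i\ge h}f(s_i)$ and the Markov property, we get $\E_s^{\pi'}Z^2\le2M^2$. (This standard moment bound is also used for regularized MDPs in \cite{Liu}.) Hence $\E_s^{\pi'}e^{-Z/(2M)}\le1-\frac12+\frac14$. The Donsker--Varadhan inequality gives
\[
-\frac{\E_s^\pi Z}{2M}\le\frac18+\log\frac34\le-\frac18.\qedhere
\]
\end{proof}

\begin{lemma}[Sums of quantiles]\label{lem:quant}
Let $b_1,\dots,b_n\ge0$, and let $X_1,\dots,X_n\ge0$ be random variables with $\Pr(X_i\ge b_i)\ge\alpha$ for each $i$. Then $\E[1\wedge\sum_iX_i]\ge\alpha\,(1\wedge\sum_ib_i)$.
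\end{lemma}
\begin{proof}
We may assume $b=\sum_ib_i>0$. Let $S=\sum_ib_i\mathbf 1\{X_i\ge b_i\}\in[0,b]$. By concavity, $1\wedge\sum_iX_i\ge1\wedge S\ge(1\wedge b)S/b$. Finally, $\E S\ge\alpha b$.
\end{proof}

The next lemma is a randomized form of the barycentric spanner idea \cite{AK}.

\begin{lemma}[Robust spanning]\label{lem:span}
Let $\mu$ be a finitely supported distribution on $\R^k$, and let $\kappa=k+2$. There is $U\subset\operatorname{supp}\mu$ with $\mu(U)\ge1/(2\kappa)$ and the following property. For every $w\in U$ and every set $B$ with $\mu(B)\le1/(2\kappa^2)$, we can write
\[
w=\sum_{i=1}^{k+1}\lambda_iw_i,\qquad\sum_i\lambda_i=1,\qquad|\lambda_i|\le1,\qquad w_i\in\operatorname{supp}\mu\setminus B.
\]
\end{lemma}
\begin{proof}
Any $k+2$ points of $\R^k$ are affinely dependent. Dividing the dependence by a coefficient of largest absolute value expresses one point as an affine combination of the others, with coefficients in $[-1,1]$. Draw $w_0,\dots,w_{k+1}$ independently from $\mu$. By symmetry, $w_0$ has such an expression with probability at least $1/\kappa$. Let $U$ be the set of values of $w_0$ for which the conditional probability is at least $1/(2\kappa)$. Then $\mu(U)\ge1/(2\kappa)$. The probability that one of $w_1,\dots,w_{k+1}$ lies in $B$ is at most $(k+1)/(2\kappa^2)<1/(2\kappa)$. Hence each $w\in U$ has an expression that avoids $B$.
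\end{proof}

\begin{lemma}[Covering by few halfspaces]\label{lem:cover}
Let $U\subset\R^k$ be finite and let $R\ge2$. For each $w\in U$, let $\ell_w$ be an affine function with $\ell_w(w)\ge2$ and $|\ell_w|\le R$ on $U$. Then at most $C_kR^{(k-1)/2}$ of the sets $\{\ell_w>1\}$ suffice to cover $U$, where $C_k$ depends only on $k$.
\end{lemma}
\begin{proof}
We use Dudley's theorem \cite{Dudley}: for a nonempty compact convex subset $K_0$ of the Euclidean unit ball in $\R^k$ and $\alpha\in(0,1]$, there are at most $C\alpha^{-(k-1)/2}$ closed halfspaces whose intersection contains $K_0$ and lies within distance $\alpha$ of $K_0$.

We work in the affine hull of $U$. A lower dimension only improves the bound, and dimension zero is trivial. By John's theorem, after an affine change of coordinates, $K=\operatorname{conv}U$ lies in the unit ball and contains a ball of radius $1/k$. As $|\ell_w|\le R$ on $K$, each $\ell_w$ is then $kR$-Lipschitz. Let
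\[
K_0=\{u\in K:\ell_w(u)\le1\text{ for all }w\in U\}.
\]
If $K_0$ is empty, Helly's theorem gives at most $k+1$ of the sets $K\cap\{\ell_w\le1\}$ with empty intersection, and we are done.

Otherwise, every $w\in U$ is at distance at least $1/(kR)$ from $K_0$. Dudley's theorem with $\alpha=1/(2kR)$ gives at most $CR^{(k-1)/2}$ open halfspaces $O_i$ that are disjoint from $K_0$ and cover $U$. For each $i$, the finitely many convex sets $K\cap O_i\cap\{\ell_w\le1\}$, $w\in U$, have empty intersection. By Helly's theorem, so do at most $k+1$ of them. The corresponding sets $\{\ell_w>1\}$ cover $K\cap O_i$. Taking the union over $i$ proves the lemma.
\end{proof}

\end{document}
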